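# Beating Nesterov Twice: Near-Optimal Matrix–Vector Complexity of Group-Sparse Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many passes over the data robust multitask learning needs. A pass multiplies each of $m$ design matrices, and its transpose, by one vector, and all other computation is free. Feature columns have norm at most one and the weights lie in a group-lasso ball. Any known convex regularizer, such as a nuclear norm or temporal smoothness, may be added.

After $k$ passes, Nesterov's smoothing has error $\tilde O(1/k)$ for the non-squared loss, and his acceleration has error $\tilde O(1/k^2)$ for the squared loss. We give a randomized method with errors $\tilde O(k^{-3/2})$ and $\tilde O(k^{-3})$, depending only logarithmically on the numbers of tasks and features. Both rates are optimal in high dimension, up to logarithms. For deterministic methods the optimal errors over the same class are larger by factors $\sqrt{\min\{m,k\}}$ and $\min\{m,k\}$, again up to logarithms. The hard instance ties some weights of consecutive tasks by equality constraints. Thus, with many tasks, Nesterov's two rates are the deterministic limit for this class, and randomization improves both polynomially.

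## 1. Multi-task Learning with Few Passes over the Data

Related regression tasks are often fitted together, with regularizers that express what they share. The group lasso selects common features [1], the nuclear norm favors low rank [20], and a difference penalty keeps neighboring time frames close [23]. A non-squared loss accommodates unequal noise levels [8, 13]. Kang and Liu [9] combine all of these:

$$
\min_{W\in\mathbb R^{d\times m}}\ \mathcal J(W)=\underbrace{\sum_{i=1}^m\|X_iw_i-y_i\|}_{\text{uses the designs}}+\underbrace{\lambda\|W\|_{2,1}+\rho\|W\|_*+\frac\gamma2\|W\|^2+\frac\zeta2\sum_{i<m}\|w_i-w_{i+1}\|^2}_{\text{known in advance}}. \tag{1}
$$

Here $X_i\in\mathbb R^{n_i\times d}$, $w_i$ is column $i$ of $W$, $W^j$ is row $j$, and $\|W\|_{2,1}=\sum_j\|W^j\|$. An unmarked norm is Euclidean or Frobenius. They compare two ways of applying Nesterov's smoothing and acceleration [18] to Eq. (1), one primal and one dual. Both reach the designs only through matrix–vector products. We determine how many such products are needed.

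**Definition 1 (pass)** *Let $\mathcal XW=(X_1w_1;\dots;X_mw_m)$. A pass takes $W$ and $\theta=(\theta_1;\dots;\theta_m)$ and returns $\mathcal XW$ and $\mathcal X^\top\theta=[X_1^\top\theta_1,\dots,X_m^\top\theta_m]$. An algorithm knows everything about the problem except the $X_i$, and is charged only for passes.*

This model suits designs that are available only as operators, or that stay with their owners. We study the normalized problem

$$
F^*=\min_W F(W),\qquad F(W)=h(\mathcal XW)+\Psi(W), \tag{2}
$$

under the following assumptions.

- Every column of every $X_i$ has norm at most 1. Hence $\|\mathcal XW\|\le\|W\|_{2,1}$.
- $\Psi$ is proper, closed and convex, and is $+\infty$ outside the ball $\|W\|_{2,1}\le1$.
- $h$ is convex and 1-Lipschitz, like the *robust loss* $m^{-1/2}\sum_i\|v_i-y_i\|$. We also treat convex $h$ with Lipschitz gradient, like the *squared loss* $\frac12\|v-y\|^2$.

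Suppose that the columns in Eq. (1) have norm at most $c$ and that some minimizer has $\|W^*\|_{2,1}\le R$. For $\lambda>0$ one can always take $R=\mathcal J(0)/\lambda$. Then $\mathcal J(RW)/(cR\sqrt m)$, restricted to the unit ball, has the form of Eq. (2).

The table gives the worst-case error for Eq. (2) after $k$ passes, in high dimension and up to logarithmic factors. For the last two rows we prove both the upper and the lower bounds (Theorems 5–8).

| | robust loss | squared loss |
|---|---|---|
| smoothing and acceleration [18] | $1/k$ | $1/k^2$ |
| best deterministic method | $\sqrt{\min\{m,k\}}/k^{3/2}$ | $\min\{m,k\}/k^3$ |
| best randomized method | $1/k^{3/2}$ | $1/k^3$ |

The closest earlier work concerns a single matrix. Karmarkar, O'Carroll and Sidford [10, 11] solve bilinear games between a simplex and a Euclidean ball with $\tilde O(\epsilon^{-2/3})$ products. This matches the deterministic lower bound of Kornowski and Shamir [12], and it covers the robust loss on an $\ell_1$ ball when $m=1$. Ouyang [19] obtains the rate $1/k^3$ for quadratics on the $\ell_1$ ball; see also [14].

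These results do not cover Eq. (2). The $\ell_{2,1}$ ball contains Euclidean balls of dimension $m$, and for a general operator on such a ball the rates $1/k$ and $1/k^2$ cannot be improved in high dimension [16]. Any gain must use the fact that $\mathcal X$ acts task by task. Even then, Theorem 8 shows that no deterministic extension of [11] can avoid a polynomial dependence on $m$. A gap between deterministic and randomized methods is known for finite sums, where a query reveals one summand [22]. Here it appears although every query touches every task.

From [10, 11] we take the plan of learning a low-rank model of the matrix and repairing it when a step fails. We add two ingredients. One is a prox-function that controls the total weight of all features the iterates ever use. The other is a single random set of features that builds the models of all tasks at once.

## 2. A Prox-function with Rising Floors

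We use a relative of the hyperbolic entropy of [7]. Its parameter will grow during the run.

**Definition 2 (floored entropy)** *For a floor $\pi>0$, let $\phi_\pi(s)=(s+\pi)\log(1+s/\pi)-s$. Let $B_\pi(a,b)$ be the Bregman divergence of $x\mapsto\phi_\pi(\|x\|)$ on $\mathbb R^m$, taken at $a$ with center $b$. For floors $\pi\in\mathbb R^d_{>0}$ and points $z=(W,\theta)$, $z'=(W',\theta')$, put*

$$
D_\pi(z',z)=\sum_{j=1}^dB_{\pi_j}(W'^j,W^j)+\tfrac12\|\theta'-\theta\|^2 .
$$

**Theorem 3** *For all $a,b\in\mathbb R^m$:*

*(i) $\|a-b\|\le\sqrt{2(\|b\|+\pi)B_\pi(a,b)}+2B_\pi(a,b)$.*

*(ii) $B_\pi(a,b)$ is nonincreasing in $\pi$.*

*(iii) $B_\pi(a,b)+\frac1{32}\max\{\pi,2\|a\|\}$ is nonincreasing in $\pi$ on $(0,\|b\|]$.*

By (ii), raising a floor never harms a convergence proof. Part (iii) is applied with $a$ a row of the solution and $b$ a row of the iterate. It says that any rise beyond twice the norm of the optimal row is paid for by a drop in the divergence. We can therefore keep each floor above all past iterates while the floors sum to only $O(\log d)$. This takes the place of the multi-point regularization of [11].

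## 3. Primal-Dual Method with Shared Feature Sampling

Let $h$ be 1-Lipschitz, so that its conjugate $h^*$ is finite only within the unit ball. For $z=(W,\theta)$ define

$$
\mathcal L(W,\theta)=\langle\theta,\mathcal XW\rangle+\Psi(W)-h^*(\theta),\quad \psi(z)=\Psi(W)+h^*(\theta),\quad G(z)=(\mathcal X^\top\theta,-\mathcal XW).
$$

For each task we keep a subspace $S_i\subseteq\mathbb R^{n_i}$ on which $X_i^\top$ is known. Let $P_i$ be the orthogonal projection onto $S_i$. The model $M_i=P_iX_i$ is then known, and the remainder is $E_i=X_i-M_i$. Define the operators $\mathcal E,G_M,G_E$ from these matrices as $\mathcal X,G$ are defined from the $X_i$.

An iteration is a mirror-prox step [17] that treats the model implicitly:

$$
0\in\partial\psi(\tilde z)+G_M(\tilde z)+G_E(z)+8\sigma\nabla_{\tilde z}D_\pi(\tilde z,z), \tag{3}
$$

$$
z^+=\arg\min_u\ \langle G(\tilde z),u\rangle+\psi(u)+8\sigma D_\pi(u,z). \tag{4}
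$$

Eq. (3) is a strongly convex–concave saddle problem on a bounded domain. It has a unique solution $\tilde z(\sigma)$, which needs no pass once $G(z)$ is known. We choose $\sigma$ by a large-step condition, as in [10, 15], and accept the step if

$$
\sum_j\pi_j\|(\mathcal E^\top v)^j\|^2\le\tau^2\|v\|^2\qquad\text{for } v=\tilde\theta-\theta\text{ and for }v=\theta^+-\tilde\theta. \tag{5}
$$

To *learn feature $j$* means to add the column $X_ie_j$ to $S_i$ for every $i$. This takes two passes, whatever the number of tasks. Put $\Lambda=1+\log(1+d)$ and $\ell=\log(2md/\delta)$, where $\delta\in(0,1)$. We consider three rules.

- **Sampling.** Whenever $\pi_j$ rises by $\Delta$, learn feature $j$ with probability $\min\{1,2\ell\Delta/\tau^2\}$.
- **Empty.** Never learn a feature.
- **Threshold.** Learn feature $j$ when $\pi_j$ first exceeds $\tau^2$.

The first rule is an online form of length-squared sampling [4, 6]. Its probabilities do not depend on the task, so one sample serves all tasks.

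> **Algorithm 1:** Mirror-Prox with Rising Floors
>
> **Data:** $\epsilon$, $\tau$, a rule
>
> **Result:** the average $\bar W$ of the accepted $\tilde W$, with weights proportional to $1/\sigma$
>
> Set $z=0$ and all $S_i=\{0\}$. Raise every $\pi_j$ from $0$ to $1/d$ and apply the rule.
>
> **While** the sum of $1/(8\sigma)$ over accepted iterations is less than $\Lambda/\epsilon$:
>
> 1. Find $\sigma\ge\tau$ such that $\tilde z=\tilde z(\sigma)$ has $D_\pi(\tilde z,z)\le\sigma^2$, with equality if $\sigma>\tau$.
> 2. Compute $G(\tilde z)$, then $z^+$ by Eq. (4), then $G(z^+)$. This takes two passes.
> 3. If Eq. (5) fails for some $v$, **reject**: add its block $v_i$ to $S_i$ for every $i$.
> 4. Otherwise **accept**: set $z=z^+$, then $\pi_j=\max\{\pi_j,\|W^j\|\}$ for all $j$, and apply the rule.

Step 3 needs no further pass, since $\mathcal X^\top v$ is known by linearity.

**Theorem 4** *Under any rule, Algorithm 1 is well defined and has $\sum_j\pi_j\le32\Lambda$ throughout. It accepts at most $8\tau\Lambda/\epsilon+2\Lambda/\tau^2+1$ iterations, and its output satisfies $F(\bar W)-F^*\le\epsilon$.*

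The output is thus always accurate, and only the number of passes can be random.

**Theorem 5** *Consider Eq. (2) with 1-Lipschitz $h$, and let $0<\epsilon\le1$.*

*(a) With the sampling rule and $\tau=\epsilon^{1/3}$, Algorithm 1 makes*
$$O\big(\epsilon^{-2/3}\log(2d)\log(2md/\delta)\big)$$
*passes with probability at least $1-\delta$.*

*(b) With the empty rule it is deterministic. It makes $O(\Lambda m^{1/3}\epsilon^{-2/3})$ passes for $\tau=(m\epsilon)^{1/3}$, and $O(\Lambda^{3/2}/\epsilon)$ passes for $\tau=\sqrt{32\Lambda}$.*

*(c) If moreover $\|X_i\|_{\rm op}\le1$ for all $i$, the threshold rule with $\tau=\epsilon^{1/3}$ makes $O(\Lambda\epsilon^{-2/3})$ passes, deterministically.*

For Eq. (1), part (a) gives error $\epsilon$ after $\tilde O\big((cR\sqrt m/\epsilon)^{2/3}\big)$ passes, uniformly in $\gamma,\zeta,\rho\ge0$. Restarting the method improves the accelerated rate as well.

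**Theorem 6** *Consider Eq. (2) with convex $h$ whose gradient is $\beta$-Lipschitz, and let $0<\epsilon\le\beta$. A randomized method reaches error $\epsilon$ in $\tilde O((\beta/\epsilon)^{1/3})$ passes with probability at least $1-\delta$. A deterministic method reaches it in $\tilde O(\min\{(m\beta/\epsilon)^{1/3},(\beta/\epsilon)^{1/2}\})$ passes. Here $\tilde O$ hides powers of $\log(2md\beta/(\epsilon\delta))$.*

## 4. Lower Bounds

The first bound holds for arbitrary randomized algorithms. Its proof adapts the Wishart conditioning argument of [2].

**Theorem 7** *There is an absolute constant $c_0>0$ with the following property. Let $m,k\ge1$, $\gamma\ge0$, $n=100(k+1)$ and $d=n-1$. Let $\Psi(W)=\frac\gamma2\|W\|^2$ on the unit ball. For every randomized algorithm making at most $k$ passes, there are responses $y_i$ and designs $X_i\in\mathbb R^{n\times d}$ with $\|X_i\|_{\rm op}\le1$ on which its error for the robust loss is at least*

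$$
c_0\min\{k^{-3/2},\ 1/(\gamma k^2)\}
$$

*with probability at least $3/5$. For the squared loss and $\gamma=0$, the same holds with $c_0k^{-3}$.*

When $\|X_i\|_{\rm op}\le1$, the rate $1/(\gamma k^2)$ is attained by accelerated primal-dual methods [3]. It is also the rate shown for the dual objective in [9]. Theorems 5(c) and 7 therefore settle this normalization up to logarithms. The dual rate is optimal when $\gamma\gtrsim k^{-1/2}$, and Algorithm 1 is optimal when $\gamma\lesssim k^{-1/2}$.

When only the columns are normalized, randomization is necessary.

**Theorem 8** *For all $m,k\ge1$ there are dimensions $d,n=O(mk)$ and a regularizer $\Psi$ with the following property. The function $\Psi$ is the indicator of the unit ball intersected with constraints of the form $W_{j,i}=W_{j,i+1}$. For every deterministic algorithm making at most $k$ passes, there is an instance of Eq. (2) with $X_i\in\mathbb R^{n\times d}$ on which its error for the robust loss is at least*

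$$
\frac{\sqrt{\min\{m,k+1\}}}{32\,(k+1)^{3/2}} .
$$

*For the squared loss, the same holds with half the square of this quantity.*

The constraints are the limit $\zeta\to\infty$ of temporal smoothness, applied to half of the features at each time step. They let an adversary build one long chain that runs through many tasks, which a deterministic method uncovers one link per pass.

## 5. Conclusion

We determined, up to logarithms, the number of passes needed for multitask learning under a group-lasso bound and an arbitrary known convex regularizer. Sampling shared features improves both of Nesterov's rates. With many tasks and only normalized columns, no deterministic method can do so over the whole class.

Two limitations remain. We count passes and solve the data-free subproblems exactly, so we claim no gain in arithmetic time. Also, Theorem 8 uses feature-dependent ties. Whether the particular regularizers of Eq. (1) already separate deterministic from randomized methods is open.

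## Appendix A. Proof of Theorem 3

Let $H_\pi(x)$ be the Hessian of $\phi_\pi(\|x\|)$, and put $s=\|x\|$. Its eigenvalue along $x$ is $\phi_\pi''(s)=1/(s+\pi)$. On the orthogonal complement its eigenvalue is

$$
\frac{\phi_\pi'(s)}s=\int_0^1\frac{du}{us+\pi}.
$$

Hence $H_\pi(x)\succeq I/(s+\pi)$ and $-\partial_\pi H_\pi(x)\succeq I/(s+\pi)^2$. Now

$$
B_\pi(a,b)=\int_0^1(1-t)\,(a-b)^\top H_\pi\big(b+t(a-b)\big)(a-b)\,dt .
$$

With $\Delta=\|a-b\|$ and $p=\max\{\|a\|,\|b\|\}+\pi$, we obtain

$$
B_\pi(a,b)\ge\frac{\Delta^2}{2p},\qquad-\partial_\pi B_\pi(a,b)\ge\frac{\Delta^2}{2p^2}. \tag{6}
$$

Since $p\le\|b\|+\pi+\Delta$, the first inequality gives $\Delta^2\le2(\|b\|+\pi)B_\pi+2B_\pi\Delta$. This implies (i). The second inequality gives (ii), and it gives (iii) where $\pi\le2\|a\|$.

If $2\|a\|\le\pi\le\|b\|$, then $\Delta\ge\|b\|/2$ and $p\le2\|b\|$. So $-\partial_\pi B_\pi\ge1/32$, which proves the rest of (iii). ∎

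## Appendix B. Proof of Theorem 4

**Existence of $\sigma$.** The point $\tilde z(\sigma)$ is unique and stays in a bounded set. The graph of $\partial\psi$ is closed, so $\tilde z(\sigma)$ is continuous in $\sigma$. Also $D_\pi(\tilde z(\sigma),z)$ is bounded. If $\sigma=\tau$ does not satisfy Step 1, the intermediate value theorem gives a larger $\sigma$ with equality.

**One accepted step.** Write $\tilde D=D_\pi(\tilde z,z)$ and $D^+=D_\pi(z^+,\tilde z)$. Split each into its $W$ part and its $\theta$ part, as in $\tilde D=\tilde D_W+\tilde D_\theta$. The optimality conditions for Eqs. (3) and (4), with the three-point identity, give for every $u\in\operatorname{dom}\psi$

$$
\langle G_M(\tilde z)+G_E(z),\tilde z-z^+\rangle+\psi(\tilde z)-\psi(z^+)\le8\sigma\big[D_\pi(z^+,z)-D^+-\tilde D\big],
$$

$$
\langle G(\tilde z),z^+-u\rangle+\psi(z^+)-\psi(u)\le8\sigma\big[D_\pi(u,z)-D_\pi(u,z^+)-D_\pi(z^+,z)\big].
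$$

For $u=(W_u,\theta_u)$, define

$$
\operatorname{gap}(\tilde z,u)=\mathcal L(\tilde W,\theta_u)-\mathcal L(W_u,\tilde\theta)=\langle G(\tilde z),\tilde z-u\rangle+\psi(\tilde z)-\psi(u).
$$

Adding the two inequalities yields

$$
\operatorname{gap}(\tilde z,u)\le e+8\sigma\big[D_\pi(u,z)-D_\pi(u,z^+)-D^+-\tilde D\big], \tag{7}
$$

where

$$
e=\langle G_E(\tilde z)-G_E(z),\tilde z-z^+\rangle=\langle\mathcal E^\top(\theta^+-\tilde\theta),\tilde W-W\rangle+\langle\mathcal E^\top(\tilde\theta-\theta),\tilde W-W^+\rangle .
$$

Let $v$ be either vector in Eq. (5), and put $g=\mathcal E^\top v$. The columns of each $E_i$ have norm at most 1, so $\|g^j\|\le\|v\|$ for all $j$. Take any matrices $U,V$ and put $T=\sum_jB_{\pi_j}(U^j,V^j)$. Theorem 3(i) and Cauchy–Schwarz give

$$
|\langle g,U-V\rangle|\le\Big(2T\sum_j(\|V^j\|+\pi_j)\|g^j\|^2\Big)^{1/2}+2T\|v\|. \tag{8}
$$

We apply this to each term of $e$. Recall that $\|W^j\|\le\pi_j$, $\tau\le\sigma$ and $\tilde D\le\sigma^2$.

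For the first term, take $V=W$ and $\|v\|=(2D_\theta^+)^{1/2}$. By Eqs. (5) and (8), this term is at most

$$
\|v\|\big(2\tau\tilde D_W^{1/2}+2\tilde D_W\big)\le\sqrt{32}\,\sigma\,(D^+_\theta\tilde D_W)^{1/2}.
$$

For the second term, take $V=\tilde W$ and $\|v\|=(2\tilde D_\theta)^{1/2}\le\sqrt2\,\sigma$. Put $b_j=B_{\pi_j}(\tilde W^j,W^j)$. Theorem 3(i) gives

$$
\|\tilde W^j-W^j\|\le2\sqrt{\pi_jb_j}+2b_j\le\pi_j+3b_j .
$$

Therefore $\|\tilde W^j\|+\pi_j\le3\pi_j+3b_j$. The sum in Eq. (8) is then at most $3(\tau^2+\tilde D)\|v\|^2\le6\sigma^2\|v\|^2$, and the second term is at most

$$
\sqrt{24}\,\sigma\,(\tilde D_\theta D^+_W)^{1/2}+\sqrt8\,\sigma D^+_W .
$$

Together,

$$
e\le\sqrt{32}\,\sigma(\tilde DD^+)^{1/2}+\sqrt8\,\sigma D^+\le\sigma(4\tilde D+5D^+).
$$

So Eq. (7) becomes

$$
\frac{\operatorname{gap}(\tilde z,u)}{8\sigma}+\frac{\tilde D}2\le D_\pi(u,z)-D_\pi(u,z^+). \tag{9}
$$

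**Accuracy.** We have $\phi_\pi(s)\le s\log(1+s/\pi)$. With the initial floors, this gives $D_\pi(u,0)\le\log(1+d)+\frac12$ for all $u\in\operatorname{dom}\psi$. By Theorem 3(ii), Eq. (9) telescopes over the accepted iterations even though the floors rise.

Let $\bar z=(\bar W,\bar\theta)$ be the weighted average of the accepted $\tilde z$. Convexity and the stopping rule give $\operatorname{gap}(\bar z,u)\le\epsilon$. Take $u=(W^*,\theta)$, where $W^*$ minimizes $F$ and $\theta$ maximizes $\mathcal L(\bar W,\cdot)$. Then

$$
F(\bar W)\le\mathcal L(W^*,\bar\theta)+\epsilon\le F^*+\epsilon .
$$

**Floors and iterations.** Since $h$ is finite everywhere, the subdifferential sum rule gives a saddle point $z^*=(W^*,\theta^*)$ of $\mathcal L$. It satisfies $\operatorname{gap}(\tilde z,z^*)\ge0$. Consider

$$
\Phi=D_\pi(z^*,z)+\frac1{32}\sum_j\max\{\pi_j,2\|W^{*j}\|\}.
$$

Initially $\Phi\le\log(1+d)+\frac12+\frac3{32}\le\Lambda$. Replacing $z$ by $z^+$ lowers $\Phi$ by at least $\tilde D/2$, by Eq. (9). Raising the floors does not increase it, by Theorem 3(iii). Rejections leave it unchanged.

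Hence $\sum_j\pi_j\le32\Lambda$, and the accepted values of $\tilde D$ sum to at most $2\Lambda$. An accepted iteration with $\sigma>\tau$ has $\tilde D>\tau^2$, so there are at most $2\Lambda/\tau^2$ of them. The stopping rule allows at most $8\tau\Lambda/\epsilon+1$ accepted iterations with $\sigma=\tau$. The number of rejections is finite by the first argument of Appendix C. ∎

## Appendix C. Proof of Theorem 5

Put $\Pi=\operatorname{diag}(\pi)$. The left side of Eq. (5) equals $\sum_i\|\Pi^{1/2}E_i^\top v_i\|^2$. So no rejection occurs while

$$
\|E_i\Pi^{1/2}\|_{\rm op}\le\tau\quad\text{for all }i. \tag{10}
$$

Each iteration and each learned feature costs two passes. By Theorem 4, it remains to count rejections and learned features.

**Part (b).** Consider $Q=\sum_i\|E_i\Pi^{1/2}\|^2$. Enlarging a subspace never increases $Q$. All rises of the floors, including the initial one, add at most $32m\Lambda$ in total.

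At a rejection, some task has $\|\Pi^{1/2}E_i^\top v_i\|>\tau\|v_i\|$. Let $q$ be the unit vector along $(I-P_i)v_i$. Then $\|\Pi^{1/2}E_i^\top q\|>\tau$. The update replaces $E_i$ by $(I-qq^\top)E_i$, so it lowers $Q$ by more than $\tau^2$.

Under any rule there are thus at most $32m\Lambda/\tau^2$ rejections. Taking $\tau=(m\epsilon)^{1/3}$ gives the first bound. For $\tau^2=32\Lambda$, Eq. (10) always holds, because $\|E_i\Pi^{1/2}\|^2\le\sum_j\pi_j$. This gives the second bound.

**Part (c).** Column $j$ of $E_i$ vanishes when $\pi_j>\tau^2$. Since $\|E_i\|_{\rm op}\le1$, Eq. (10) holds. At most $32\Lambda/\tau^2$ features are learned.

**Part (a).** List the random draws in order. Draw $s$ concerns a feature $j_s$ and a rise $\Delta_s$, both determined by earlier draws. Its outcome $\xi_s\in\{0,1\}$ has conditional mean $q_s=\min\{1,2\ell\Delta_s/\tau^2\}$.

We use a standard matrix supermartingale argument (compare [21]). Fix a task $i$ and work in the column space of $X_i$, whose dimension is at most $d$. Put

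$$
x_s=X_ie_{j_s},\qquad Y_s=(q_s/2-\xi_s)\,x_sx_s^\top .
$$

For $a=\|x_s\|^2\le1$ we have

$$
e^{q_sa/2}(1-q_s+q_se^{-a})\le e^{q_sa/2}(1-q_sa/2)\le1 .
$$

Thus the conditional mean of $e^{Y_s}$ is at most $I$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ shows that $\operatorname{tr}\exp\sum_{s\le t}Y_s$ is a nonnegative supermartingale starting at most at $d$.

By Ville's inequality, it reaches $e^\ell$ with probability at most $\delta/(2m)$. So with probability at least $1-\delta/2$, for all tasks and all $t$,

$$
\sum_{s\le t}q_sx_sx_s^\top\preceq2\sum_{s\le t}\xi_sx_sx_s^\top+2\ell I .
$$

At the start of any iteration, multiply this on both sides by $I-P_i$. Every term with $\xi_s=1$ vanishes, including every term with $q_s=1$. For the remaining terms, $\Delta_s=\tau^2q_s/(2\ell)$. Therefore

$$
E_i\Pi E_i^\top=\sum_s\Delta_s(I-P_i)x_sx_s^\top(I-P_i)\preceq\tau^2I ,
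$$

and no rejection occurs.

Similarly, $\exp\sum_{s\le t}(\xi_s-2q_s)$ is a supermartingale. With probability at least $1-\delta/2$, the number of learned features is therefore at most

$$
2\sum_sq_s+\log(2/\delta)\le128\ell\Lambda/\tau^2+\ell .
$$

Taking $\tau=\epsilon^{1/3}$ completes the proof. ∎

## Appendix D. Proof of Theorem 6

Let $W_0$ minimize $\langle\mathcal X^\top\nabla h(0),W\rangle+\Psi(W)$. Convexity, smoothness and $\|\mathcal XW_0\|\le1$ give $F(W_0)-F^*\le\beta/2$. We show how to halve a known error bound.

Let $(W^*,\theta^*)$ be a saddle point of $\mathcal L$. For a closed convex set $C$ containing $\theta^*$, put $F_C(W)=\max_{\theta\in C}\mathcal L(W,\theta)$, and let $\theta_C(W)$ be the maximizer. The function $h^*$ is $1/\beta$-strongly convex, and $\mathcal L(W,\theta^*)\ge F^*$. Hence $\min F_C=F^*$ and

$$
\|\theta_C(W)-\theta^*\|^2\le2\beta\,\big(F_C(W)-F^*\big). \tag{11}
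$$

Suppose $F(W)-F^*\le\Delta\le\beta/2$. Compute $\theta_0=\nabla h(\mathcal XW)$ and $\mathcal X^\top\theta_0$, and put $r=2\sqrt{2\beta\Delta}$. Eq. (11), applied with $C$ the whole space, gives $\|\theta_0-\theta^*\|\le r/2$.

Now let $C$ be the ball of radius $r$ about $\theta_0$. Then $F_C/r$ has the form of Eq. (2). Its loss is the 1-Lipschitz function

$$
v\mapsto\frac1r\max_{\theta\in C}\big\{\langle\theta-\theta_0,v\rangle-h^*(\theta)\big\},
$$

and its regularizer is $(\Psi+\langle\mathcal X^\top\theta_0,\cdot\rangle)/r$. Apply Theorem 5 with accuracy $\Delta/(2r)=\sqrt{\Delta/(32\beta)}$. It returns $W'$ with $F_C(W')-F^*\le\Delta/2$.

By Eq. (11), $\|\theta_C(W')-\theta^*\|<r/2$. So $\theta_C(W')$ is interior to $C$, and it maximizes $\mathcal L(W',\cdot)$ globally. Thus $F(W')=F_C(W')\le F^*+\Delta/2$.

This stage costs $\tilde O((\beta/\Delta)^{1/3})$ passes by Theorem 5(a), or $\tilde O(\min\{(m\beta/\Delta)^{1/3},(\beta/\Delta)^{1/2}\})$ by Theorem 5(b). Sum over $\Delta=\beta/2,\beta/4,\dots$, dividing $\delta$ among the stages. ∎

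## Appendix E. Proof of Theorem 7

For $r\le n$, let $\mathcal G_{n,r}$ be the law of $O\binom Z0$. Here $Z$ is an $r\times n$ standard Gaussian matrix and $O$ is an independent Haar orthogonal matrix. This law is invariant under left and right orthogonal multiplication, and hence under transposition. The law $\mathcal G_{n,n}$ is standard Gaussian.

**Step 1: the two laws are hard to distinguish.** Put $q=2k+2$, so that $n=50q$. We claim that the transcripts of $q$ adaptive products with $A$ or $A^\top$, under $A\sim\mathcal G_{n,n}$ and under $A\sim\mathcal G_{n,n-1}$, are within $0.06$ in total variation.

Let $A\sim\mathcal G_{n,r}$ and fix a unit vector $v$. By invariance, take $v=e_1$. Rotate the first column of $Z$ onto $e_1$ and absorb the rotation into $O$. This shows that the following four objects are independent:

- the *pivot* $\|Av\|$, which has law $\chi_r$;
- the direction $u=Av/\|Av\|$, which is uniform;
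- the component of $A^\top u$ in $v^\perp$, which is standard Gaussian;
- the compression of $A$ from $v^\perp$ to $u^\perp$, which has law $\mathcal G_{n-1,r-1}$.

We strengthen the oracle so that it keeps subspaces $U,V$ of equal dimension $j$, with $A$ known on $V$ and $A^\top$ known on $U$. Inductively, the unknown compression from $V^\perp$ to $U^\perp$ has conditional law $\mathcal G_{n-j,r-j}$.

To answer a product with $A$, apply the decomposition above to this compression. Take $v$ along the query's component in $V^\perp$, or arbitrary in $V^\perp$ if that component is zero. Reveal the first three objects and enlarge $U$ and $V$. Products with $A^\top$ are handled in the same way, by transposition invariance.

The transcript is therefore the same randomized function, for both values of $r$, of independent pivots with laws $\chi_{r-j}$, $0\le j<q$. The Kullback–Leibler divergence from $\chi_a^2$ to $\chi_{a-1}^2$ is a Bregman divergence of $\log\Gamma$ between $a/2$ and $(a-1)/2$. Since $(\log\Gamma)''(x)\le1/(x-1)$ for $x>1$, it is at most $1/(4(a-3))$. The total is at most

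$$
\frac q{4(n-q-2)}\le\frac1{192},
$$

and Pinsker's inequality proves the claim.

**Step 2: the instance.** Under $\mathcal G_{n,n-1}$, the unit null vector $\omega$ of $A$ is uniform up to sign. Call $A$ *good* if $\|A\|_{\rm op}\le3\sqrt n$ and $|\omega_1|\ge1/(20\sqrt n)$. The first condition fails with probability at most $e^{-n/2}$ [5]. The density of $\omega_1$ is at most $\sqrt{n/(2\pi)}$, so the second fails with probability at most $0.04$. Thus $A$ is good with probability at least $0.95$.

Draw $A_1,\dots,A_m$ independently from $\mathcal G_{n,n-1}$ conditioned on being good. Write $A_i=[a_i,A_i']$, where $a_i$ is the first column. Set

$$
t=\min\Big\{1,\frac1{1200\gamma\sqrt n}\Big\},\qquad s=\frac t{20n\sqrt m},\qquad X_i=\frac{A_i'}{3\sqrt n},\qquad y_i=\frac{sa_i}{3\sqrt n}.
$$

The null vectors give a matrix $W^\circ$ with $X_iw_i^\circ=y_i$ and $\|w_i^\circ\|\le t/\sqrt{nm}$. Hence $\|W^\circ\|\le t/\sqrt n$ and $\|W^\circ\|_{2,1}\le1$. It follows that

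$$
F^*\le\frac{\gamma t^2}{2n}\le\frac t{2400\,n^{3/2}} .
$$

**Step 3: most tasks stay unsolved.** Call task $i$ *solved* if the output satisfies $\|A_i'\hat w_i-sa_i\|\le s/10$. Regard the other tasks as internal randomness. Obtaining $y_i$, running the algorithm and checking this inequality take at most $q$ products with $A_i$ or $A_i^\top$. On inputs outside the problem class, we extend the algorithm arbitrarily and stop it after $k$ passes.

If $A_i$ were standard Gaussian, the distance from $a_i$ to the range of $A_i'$ would have law $|N(0,1)|$. The task would then be solved with probability at most $0.08$. Step 1 adds at most $0.06$, and conditioning on being good adds at most $0.05$. So each task is solved with probability less than $1/5$.

By Markov's inequality, with probability at least $3/5$ more than half of the tasks are unsolved. The robust loss is then at least

$$
\frac1{\sqrt m}\cdot\frac m2\cdot\frac s{30\sqrt n}=\frac t{1200\,n^{3/2}},
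$$

and the error is at least $t/(2400\,n^{3/2})$. Averaging over the instances gives a fixed instance with this property.

For $\gamma=0$ we have $F^*=0$ for both losses. The squared loss is at least half the square of the robust loss, which gives the last assertion. ∎

## Appendix F. Proof of Theorem 8

Put $m'=\min\{m,k+1\}$, $p=\lceil(k+1)/m'\rceil$ and $K=m'p$. Then $k+1\le K\le2(k+1)$. Let $n=(m+1)K$ and $d=4(m+1)K$.

**The instance.** Form $\lfloor m/m'\rfloor$ blocks of $m'$ consecutive tasks. All blocks receive the same data, and any leftover tasks receive zero data. Index the tasks of a block by $t=1,\dots,m'$.

Split the features into two equal halves. Let $H_t$ be the first half for odd $t$ and the second half for even $t$. Within each block, the constraints require $w_t$ and $w_{t+1}$ to agree on $H_t$, for $t<m'$.

Let $I_t=\{(t-1)p+1,\dots,tp\}$ and $I_0=\emptyset$. We will choose orthonormal vectors $b_1,\dots,b_K\in\mathbb R^n$ and orthonormal vectors $u_1,\dots,u_K\in\mathbb R^d$. For $s\in I_t$, the vector $u_s$ will be supported on $H_t$ and satisfy $\|u_s\|_\infty\le2/\sqrt d$. With $u_0=0$, $\kappa=\frac14\sqrt{d/p}$ and $\alpha=(2pdm)^{-1/2}$, define

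$$
X_t=\kappa\sum_{s\in I_t}b_s(u_s-u_{s-1})^\top,\qquad y_1=\kappa\alpha b_1,\qquad y_t=0\quad(t>1).
$$

Every column has squared norm at most $16\kappa^2p/d=1$.

Take $w_t^\circ=\alpha\sum_{s\in I_{t-1}\cup I_t}u_s$ in each block, and zero for leftover tasks. These weights satisfy the constraints and have zero residuals. Also $\|W^\circ\|^2\le2mp\alpha^2=1/d$, so $\|W^\circ\|_{2,1}\le1$. Hence $F^*=0$.

**The adversary.** We use a resisting oracle in the manner of [12, 16]. Pad the algorithm to exactly $K-1$ passes, and treat its output as query number $K$. Fix $b_1$ in advance.

When query $q$ arrives, choose $u_q$ orthogonal to the earlier $u_s$ and to all columns of all matrices queried so far, including the current one. These are at most $(m+1)K=d/4$ linear conditions. Consider the cube $[-1,1]^{H_t}$, where $q\in I_t$, intersected with these conditions. A vertex of this polytope has at least $d/2-d/4$ entries equal to $\pm1$. Normalizing it gives a unit vector with $\|u_q\|_\infty\le2/\sqrt d$.

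If $q<K$, also choose $b_{q+1}$ orthogonal to the earlier $b_s$ and to all blocks $\theta_i$ queried so far. This is possible because there are fewer than $n$ conditions.

All terms with $s>q$ then contribute zero to both products in pass $q$. The answers depend only on vectors already chosen, and they agree with the final instance.

**The error.** If the output violates a constraint, its error is infinite. Otherwise fix a block, and put $a_s=\langle u_s,\hat w_t\rangle$ for $s\in I_t$ and $a_0=\alpha$. The constraints give $\langle u_{s-1},\hat w_t\rangle=a_{s-1}$ also when $s>1$ is the first index of $I_t$. By construction $a_K=0$. Therefore

$$
\sum_{t=1}^{m'}\|X_t\hat w_t-y_t\|=\kappa\sum_{t=1}^{m'}\Big(\sum_{s\in I_t}(a_s-a_{s-1})^2\Big)^{1/2}\ge\frac\kappa{\sqrt p}\sum_{s=1}^K|a_s-a_{s-1}|\ge\frac{\kappa\alpha}{\sqrt p}.
$$

There are at least $m/(2m')$ blocks. The robust loss is thus at least

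$$
\frac1{\sqrt m}\cdot\frac m{2m'}\cdot\frac{\kappa\alpha}{\sqrt p}=\frac{\sqrt{m'}}{8\sqrt2\,K^{3/2}}\ge\frac{\sqrt{m'}}{32\,(k+1)^{3/2}} .
$$

The same adversary applies to the squared loss, which is at least half the square of the robust loss. ∎
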